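# Simultaneous confidence bands for a single-index link function with discrete covariates: a Gumbel law indexed by lattices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous confidence bands for the link function of a partially linear single-index model presuppose that the index has a smooth density. We ask what they do when all $q\ge2$ index covariates are discrete, lying on a grid of mesh $1/m\to0$. The data are sparse longitudinal, the link is nonconstant and $C^2$, and the bandwidth $h$ undersmooths. At scale $h$ the index values are the projection of a lattice. If this lattice becomes dense, the studentized maximal deviation of the local linear estimator has the classical Gumbel limit. If it converges to a generic lattice that leaves no kernel window degenerate, the Gumbel limit is shifted by an explicit function of that lattice. For an index direction drawn from an absolutely continuous distribution, the classical calibration is asymptotically correct if and only if $m^qh\to\infty$. When $m^qh$ has a positive finite limit outside a countable set, the coverage probability converges in distribution to a function of the direction and a Haar random lattice. For a fixed direction and polynomially growing $m$, we find the Diophantine exponent below which the band is valid and above which no honest band of comparable width exists. No $\sqrt n$-consistent estimator of the index is required.

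**Keywords and phrases:** Diophantine approximation, discrete covariates, longitudinal data, oracle efficiency, random lattice, simultaneous confidence band.

## 1. Introduction

Consider the partially linear single-index model for longitudinal data,
$$Y_{ij}=\mathbf X_{ij}^T\beta+\phi(\mathbf Z_{ij}^T\theta)+\varepsilon_{ij},\qquad 1\le j\le N_i,\ 1\le i\le n,\tag{1.1}$$
with unknown $\Theta=(\beta,\theta)$ and unknown link $\phi$. Cai, Jin and Wang (2020), henceforth CJW, constructed a simultaneous confidence band (SCB) for $\phi$. They showed that a $\sqrt n$-consistent estimator can replace $\Theta$, and then used a Gumbel limit in the tradition of Bickel and Rosenblatt (1973). Related bands are due to Gu and Yang (2015) for independent data and to Cao, Liu and Zhou (2018) for varying coefficient models.

CJW assume that the index has a smooth density, and in their data analysis they assign every discrete covariate to the linear part. Yet ages in years, scheduled visit times and questionnaire scores all lie on grids. Do the index covariates have to be continuous for the band to work?

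The literature on discrete covariates mostly concerns $\theta$. Horowitz and Härdle (1996) estimate it when some covariates remain continuous. Bierens and Hartog (1988) observed that with discrete covariates the index can encode the whole covariate vector, which obstructs identification. Komarova (2013) and Khan, Komarova and Nekipelov (2026) study the resulting identified sets in discrete choice models. We know of no limit theorem for the maximal deviation of the link estimator in this setting.

The answer depends on the arithmetic of $\theta$. On a grid of mesh $1/m$ the index takes of order $m$ values if $\theta$ is a simple rational direction, and of order $m^q$ values for a typical direction. We show that the limit law of the maximal deviation is governed by a lattice built from $\theta$, $m$ and $h$. For typical directions the classical law holds once $m^qh\to\infty$. Each covariate may thus be far coarser than the bandwidth, and the band can be valid when no $\sqrt n$-consistent estimator of $\theta$ exists. When $m^qh$ is of order one, the limit law is no longer universal, and the coverage of the CJW band can tend to zero.

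We borrow several ideas. Describing the spacings of a linear form by random lattices is due to Marklof (2000), and the link with Diophantine approximation to Dani (1985). Johnstone and Raimondo (2004) found Diophantine effects in deconvolution. Calibrating a band by the length of a curve follows Sun and Loader (1994). Our auxiliary estimator of $\theta$ adapts the gradient methods of Hristache, Juditsky and Spokoiny (2001) and Xia et al. (2002).

Section 2 states the main results and Section 3 decomposes the estimation error. Section 4 describes the estimator of $\Theta$, and Section 5 gives an example. Proofs are in the Appendix.

## 2. Asymptotic theory for the SCB on a grid

Write $N_T=\sum_iN_i$ and $U_{ij}=\mathbf Z_{ij}^T\theta$, and fix an interval $[a_0,b_0]$. The letters $c,C$ denote positive constants. We assume the following.

**(A1)** *The link $\phi\in C^2(\mathbb R)$ is not constant on $[a_0,b_0]$. The direction $\theta$, which may depend on $n$, lies in a known compact set $\Omega$ of unit vectors satisfying $\theta_1>0$ and $\max(|a_0|,|b_0|)<\|\theta\|_1$. A known $B_0$ bounds $\|\beta\|$, and bounds $|\phi|$ and $|\phi'|$ on $[-\sqrt q,\sqrt q]$.*

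**(A2)** *Subjects are independent, and the $N_i$ are nonrandom and bounded. The errors are independent of the covariates and have mean zero, variances at least $c$, and uniformly bounded moments of each order.*

**(A3)** *The kernel $K$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere, with Lipschitz derivative on $\mathbb R$.*

**(A4)** *The vector $\mathbf Z_{ij}$ takes the value $z\in m^{-1}\mathbb Z^q$ with probability proportional to $p(z)$, where $q\ge2$ and $m=m_n\to\infty$ is an integer. The density $p$ vanishes off the open cube $(-1,1)^q$, and on it is Lipschitz and at least $c$. The pairs $(\mathbf X_{ij},\mathbf Z_{ij})$ have a common law, with $\|\mathbf X_{ij}\|\le C$ and $\mathrm{Var}(\mathbf X_{ij}\mid\mathbf Z_{ij})\ge cI$. For $j\ne j'$, given $\mathbf Z_{ij}$ and the last $q-1$ coordinates of $\mathbf Z_{ij'}$, the first coordinate of $\mathbf Z_{ij'}$ takes each value with probability at most $C/m$.*

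**(A5)** *$nh^4\to\infty$ and $nh^5\log n\to0$.*

Within-subject error correlation is arbitrary, and all index covariates but one may be constant in time. Model (1.1) holds for the recorded values, so there is no rounding error. Assumption (A5) is that of CJW.

Let $\hat\Theta$ be the estimator of Section 4. Let $w_{ij}(u)$ be the local linear weights based on $\hat U_{ij}=\mathbf Z_{ij}^T\hat\theta$, and put
$$\hat\phi(u,\hat\Theta)=\sum_{i,j}w_{ij}(u)(Y_{ij}-\mathbf X_{ij}^T\hat\beta),\qquad\hat\sigma^2(u)=\sum_i\Big\{\sum_jw_{ij}(u)\hat\varepsilon_{ij}\Big\}^2,$$
where $\hat\varepsilon_{ij}=Y_{ij}-\mathbf X_{ij}^T\hat\beta-\hat\phi(\hat U_{ij},\hat\Theta)$. Define
$$M_n=\sup_{u\in[a_0,b_0]}\frac{|\hat\phi(u,\hat\Theta)-\phi(u)|}{\hat\sigma(u)},\qquad a_h=\Big\{2\log\frac{b_0-a_0}h\Big\}^{1/2},\qquad b_h=a_h+a_h^{-1}\log\frac{S_0}{2\pi},$$
with $S_0^2=\int K'^2/\int K^2$. The classically calibrated SCB is
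$$\hat\phi(u,\hat\Theta)\pm\hat\sigma(u)(b_h+a_h^{-1}Q_{1-\alpha}),\qquad Q_{1-\alpha}=-\log\{-\tfrac12\log(1-\alpha)\}.\tag{2.1}$$
The *CJW band* replaces $\hat\sigma^2(u)$ by $\hat C_n(u)/(N_Th)$, where
$$\hat C_n(u)=\hat f(u)^{-2}(N_Th)^{-1}\sum_i\Big\{\sum_jK\Big(\frac{\hat U_{ij}-u}h\Big)\hat\varepsilon_{ij}\Big\}^2.$$
Here $\hat f$ is the kernel density estimator of the $\hat U_{ij}$, with a nonrandom bandwidth $h_f\asymp n^{-1/5}$. A band counts as not covering if the local linear fit is undefined somewhere on $[a_0,b_0]$.

Let $V=V(\theta)$ be a smooth choice of orthonormal basis of $\theta^\perp$ with $\det(\theta,V)=1$. The grid, seen at scale $h$ along the index, is the lattice
$$L(\theta,h)=\{(z^T\theta/h,\ V^Tz):z\in m^{-1}\mathbb Z^q\}\subset\mathbb R\times\mathbb R^{q-1}.$$
Write $L_n=L(\theta,h)$, so that $\det L_n=1/(m^qh)$. Its dual is $L_n^*=\{(h\xi^T\theta,V^T\xi):\xi\in m\mathbb Z^q\}$. The covering radius $\rho(L)$ is the largest distance from a point of $\mathbb R^q$ to $L$. Lattices converge when suitable bases converge. We call $L$ *irrational* if no nonzero vector of $L^*$ has first coordinate zero.

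For a measure $\nu$ on $\mathbb R$ write $\nu(B)=\int B\,d\nu$, and set
$$\Gamma_s(\nu)=\int\binom1{t-s}\binom1{t-s}^TK(t-s)\,\nu(dt),\qquad K_{\nu,s}(t)=(1,0)\,\Gamma_s(\nu)^{-1}\binom1{t-s}K(t-s).$$
Thus $K_\nu=K_{\nu,0}$ is the equivalent kernel of the design $\nu$. Its *speed* is
$$S(\nu)=\Big\|\frac{\partial}{\partial s}\frac{K_{\nu,s}}{\|K_{\nu,s}\|}\Big|_{s=0}\Big\|,$$
with norms in $L^2(\nu)$. Multiplying $\nu$ by a constant leaves $S$ unchanged, and Lebesgue measure has speed $S_0$. Where $\Gamma_0$ is nonsingular, $S$ is a continuous function of finitely many integrals $\nu(B)$, with each $B$ Lipschitz and supported in $[-1,1]$.

A lattice $L$ generates the local designs
$$\nu_{u,x}=\det L\sum_{(t,y)\in L+x}p(u\theta+Vy)\,\delta_t,\qquad u\in[a_0,b_0],\ x\in\mathbb R^q/L.$$
Call $(\theta,L)$ *regular* if every $\Gamma_0(\nu_{u,x})$ is nonsingular, that is, if every $\nu_{u,x}$ has at least two atoms in $(-1,1)$. For a regular pair define
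$$\kappa(\theta,L)=S_0^{-1}\,\mathrm E\,S(\nu_{u,x}),\qquad(u,x)\text{ uniform on }[a_0,b_0]\times\mathbb R^q/L.$$

**Theorem 2.1.** *Assume (A1)–(A5) and one of the following.*

*(a) $\rho(L_n)\to0$. In this case put $\kappa=1$.*

*(b) $\theta_n\to\theta$ and $L_n\to L$, with $L$ irrational and $(\theta,L)$ regular. In this case put $\kappa=\kappa(\theta,L)$.*

*Then $\sup_{u\in[a_0,b_0]}|\hat\phi(u,\hat\Theta)-\hat\phi(u,\Theta)|=o_p\{(nh\log n)^{-1/2}\}$, and for all $z\in\mathbb R$,*
$$P\{a_h(M_n-b_h)\le z\}\to\exp(-2\kappa e^{-z}).$$
*In particular, the coverage of (2.1) tends to $(1-\alpha)^\kappa$.*

The CJW band is more fragile, because $\hat f$ smooths out the lattice. Put $f(u)=\int p(u\theta+Vy)\,dy$ and $r_u(\nu)=f(u)^2\nu(K_\nu^2)/\nu(K^2)$.

**Theorem 2.2.** *Assume (A1)–(A5). If $\rho(L_n)=O(n^{-c})$ for some $c>0$, the coverage of the CJW band tends to $1-\alpha$. In case (b), if $r_u(\nu_{u,x})>1$ on a set of $(u,x)$ of positive measure, it tends to zero.*

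Next consider typical directions. Let $c_n(\theta)$ be the coverage probability of (2.1) when the direction is $\theta$. Let $\mu_A$ be the $SL_q(\mathbb R)$-invariant probability measure on lattices of determinant $1/A$.

**Theorem 2.3.** *Assume (A1)–(A5), and draw $\theta$ from a distribution $\Pi$ on $\Omega$ that is absolutely continuous with respect to surface measure.*

*(i) $c_n(\theta)\to1-\alpha$ in $\Pi$-probability if and only if $m^qh\to\infty$.*

*(ii) Let $m^qh\to A\in(0,\infty)$. For all but countably many $A$, the coverage $c_n(\theta)$ converges in distribution to*
$$(1-\alpha)^{\kappa(\theta,L)}\,1\{(\theta,L)\text{ is regular}\},\qquad(\theta,L)\sim\Pi\otimes\mu_A.$$
*The probability of a nonregular pair is positive and at most $C/A$.*

For a fixed direction, define the Diophantine exponent
$$\iota(\theta)=\inf\Big\{\iota>0:\inf_{k\in\mathbb Z^q\setminus\{0\}}\|k\|^\iota\,\mathrm{dist}(k,\mathbb R\theta)>0\Big\},\qquad\inf\emptyset=\infty.$$
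Call a band *honest* if its coverage is at least $1-\alpha$ for every link within distance one of $\phi$ in $C^2[-\sqrt q,\sqrt q]$.

**Theorem 2.4.** *Assume (A1)–(A5) with $\theta$ fixed, $m=\lceil n^\gamma\rceil$, $0<\gamma<1/5$ and $h=n^{-1/5+o(1)}$. Put $\iota^*=5\gamma/(1-5\gamma)$.*

*(i) If $\iota(\theta)<\iota^*$, both (2.1) and the CJW band have coverage tending to $1-\alpha$ and width $n^{-2/5+o_p(1)}$.*

*(ii) If $\iota(\theta)>\iota^*$ and $\alpha<1/2$, there is $\epsilon>0$ such that the following holds for infinitely many $n$. Every honest band, even one that knows $\Theta$, has maximal width at least $n^{-2/5+\epsilon}$ with probability at least $1-2\alpha$.*

Dirichlet's theorem gives $\iota(\theta)\ge1/(q-1)$, with equality almost everywhere. For $\iota^*>1/(q-1)$, the set $\{\iota(\theta)\ge\iota^*\}$ has Hausdorff dimension $q/(1+\iota^*)$ in every open set of directions (Jarník, 1931). So (ii) applies to every direction when $\gamma<1/(5q)$. When $1/(5q)<\gamma<1/5$, part (i) applies outside a set of dimension $q(1-5\gamma)$.

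The constant $\kappa$ need not be computed in practice. Let $w(u)$ be the vector of all weights, and let $\hat\ell$ be the length of the curve $w(u)/\|w(u)\|$, $u\in[a_0,b_0]$.

**Corollary 2.1.** *In both cases of Theorem 2.1, the following band has coverage tending to $1-\alpha$:*
$$\hat\phi(u,\hat\Theta)\pm\hat\sigma(u)\Big[2\log\frac{\hat\ell}{-\pi\log(1-\alpha)}\Big]^{1/2}.$$

## 3. Error decomposition

Assumptions (A1)–(A5) are in force throughout. Put
$$\nu_{n,u}(B)=h^{-1}\mathrm E\,B\Big(\frac{U_{ij}-u}h\Big),\qquad\ell_n=h^{-1}\int_{a_0}^{b_0}S(\nu_{n,u})\,du,\qquad I_n=[a_0-h,b_0+h].$$
Also put $h_1=h(nh^5\log n)^{-1/16}$, so that $h_1/h\to\infty$ and $h_1\to0$.

**Proposition 3.1.** *In cases (a) and (b), $h\ell_n\to(b_0-a_0)S_0\kappa$, and for large $n$,*
$$\sup_{u\in\mathbb R}\nu_{n,u}([-1,1])\le C,\qquad\Gamma_0(\nu_{n,u})\ge cI\ \text{ for }u\in I_n,\qquad m\ge n^c.\tag{3.1}$$

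**Proposition 3.2.** *If $\rho(L_n)\to0$, or if $L_n$ converges to an irrational lattice, then $\|\hat\Theta-\Theta\|=O_p(h_1^2)$.*

Write $K_u^*=K_{\nu_{n,u}}$, $\bar\sigma^2=N_T^{-1}\sum\mathrm E\varepsilon_{ij}^2$, and
$$R_n(u)=(N_Th)^{-1}\sum_{i,j}K_u^*\Big(\frac{U_{ij}-u}h\Big)\varepsilon_{ij}.$$

**Proposition 3.3.** *If (3.1) holds and $\|\hat\Theta-\Theta\|=O_p(h_1^2)$, then uniformly on $[a_0,b_0]$,*
$$\hat\phi(u,\hat\Theta)-\phi(u)=R_n(u)+o_p\{(nh\log n)^{-1/2}\},$$
$$N_Th\,\hat\sigma^2(u)=\bar\sigma^2\nu_{n,u}(K_u^{*2})+O_p(n^{-c}),\qquad\hat f(u)^2\hat C_n(u)=\bar\sigma^2\nu_{n,u}(K^2)+O_p(n^{-c}).$$
*Moreover $\hat\ell/\ell_n\to1$ in probability.*

**Proposition 3.4.** *Under the conditions of Proposition 3.3,*
$$P\{M_n^2/2-\log(\ell_n/2\pi)\le z\}\to\exp(-2e^{-z}).$$

The last proposition shows what a coarse grid hides. Let $r_0=1/(8\sqrt q)$.

**Proposition 3.5.** *Let $\xi\in m\mathbb Z^q\setminus\{0\}$ satisfy $\|V^T\xi\|\le r_0$, put $\lambda=|\xi^T\theta|$, and let $m$ be large.*

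*(i) All index values lie in $\lambda^{-1}(\mathbb Z+[-1/8,1/8])$. Every honest band has maximal width at least $c\lambda^{-2}$ with probability at least $1-2\alpha$.*

*(ii) The law of the data is also produced by a unit vector $\theta'$ with $\|\theta'-\theta\|\asymp\|V^T\xi\|\lambda^{-2}$ and a link within $C^2$ distance one of $\phi$.*

*(iii) Every unit vector $\theta$ admits such a $\xi$ with $\lambda\le Cm^q$. Outside a set of directions of surface measure $C\epsilon^{q-1}$, this $\xi$ has $\|V^T\xi\|\ge\epsilon$.*

A typical $\theta$ is therefore undetermined at scale $m^{-2q}$. When $m^q=o(n^{1/4})$, no estimator is $\sqrt n$-consistent uniformly over these alternatives. By (A5), this includes the whole critical regime of Theorem 2.3 and part of the regime where the classical band is valid.

## 4. Implementation

The estimator $\hat\Theta$ is computed in two steps.

**Step 1.** On the first $\lfloor n/2\rfloor$ subjects, fit (1.1) by least squares. The search is over $\|\beta\|\le B_0$, $\theta\in\Omega$, and links on $[-\sqrt q,\sqrt q]$ that are bounded by $B_0$ and $B_0$-Lipschitz. Call the result $(\tilde\beta,\tilde\theta,\tilde\phi)$.

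**Step 2.** Let $u_l=a_0+(2l-1)h_1$ for $1\le l\le\lfloor(b_0-a_0)/2h_1\rfloor$. Using the remaining subjects, regress $Y$ on $(1,\mathbf Z,\mathbf X)$ within each slab $\{-h_1\le\mathbf Z^T\tilde\theta-u_l<h_1\}$. Let $\hat\gamma_l$ and $\hat\beta_l$ be the coefficients of $\mathbf Z$ and $\mathbf X$. With "av" denoting the average over $l$, set
$$\hat\beta=\operatorname{av}\hat\beta_l,\qquad G=\operatorname{av}\{(\hat\gamma_l^T\tilde\theta)\hat\gamma_l\},\qquad\hat\theta=G/\|G\|.$$
If this is undefined, keep the estimates of Step 1. The band then uses all subjects.

## 5. An example

Both kinds of departure from the classical theory occur for the kernel used by CJW.

**Proposition 5.1.** *Let $K(t)=\frac{15}{16}(1-t^2)_+^2$. For all sufficiently large $A$, each of the following events has positive $\Pi\otimes\mu_A$ probability:*

1. *$(\theta,L)$ is regular and $\kappa>0.99$;*
2. *$(\theta,L)$ is regular, $\kappa<0.91$, and $r_u(\nu_{u,x})>1$ on a set of positive measure.*

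So the limiting coverage of (2.1) varies even among regular lattices. On the second event the CJW band has limiting coverage zero, although the local linear estimator is well defined.

## 6. Concluding remarks

For typical directions, the band needs many covariate cells per unit of $1/h$, while each single covariate can be coarse. We have left open the boundary case $\iota(\theta)=\iota^*$, the countably many exceptional $A$, and the exact logarithmic margin needed by the CJW variance estimator. The results are asymptotic, and we have not studied finite-sample performance.

## Appendix

### A.1. Preliminaries

Besides the inequalities of Rosenthal, Slepian, Borell and Dudley and Minkowski's convex body theorem, we use four results.

**(F1)** (Banaszczyk, 1993.) The shortest nonzero vector of $L^*$ has length at most $q/\{2\rho(L)\}$.

**(F2)** (Marklof and Strömbergsson, 2010, Section 5.) Let $\theta\sim\Pi$ and $h\to0$. Then $\theta$ and the lattice $\{(h^{1-1/q}k^T\theta,\,h^{-1/q}V^Tk):k\in\mathbb Z^q\}$ converge jointly in law to $\Pi\otimes\mu_1$. Under $\mu_1$, which is invariant under duality, the mean number of nonzero lattice points in a Borel set is its volume (Siegel, 1945).

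**(F3)** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1, and 2015, Theorem 2.) Let $W_i$ be independent centred vectors of dimension at most $n^C$. Suppose $n^{-1}\sum_i\mathrm E|W_{ik}|^{2+a}\le B_n^a$ for $a=1,2$ and all $k$, and $\mathrm E\max_k|W_{ik}|^4\le2B_n^4$, where $B_n\ge1$ and $B_n^2\le n^{1/2-c}$. Let $W$ be centred Gaussian with unit variances, and let the covariances of $n^{-1/2}\sum W_i$ differ from those of $W$ by $O(n^{-c})$ uniformly. Then the Kolmogorov distance between the laws of $\|n^{-1/2}\sum W_i\|_\infty$ and $\|W\|_\infty$ tends to zero.

**(F4)** (Arratia, Goldstein and Gordon, 1989.) Suppose each event $E_k$ is independent of the family of events outside its neighbourhood. Then the probability that none occurs differs from $\exp\{-\sum P(E_k)\}$ by at most $\sum P(E_k)P(E_l)+\sum_{k\ne l}P(E_k\cap E_l)$, both sums being over neighbours.

Summing over spherical caps also gives
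$$\big|\{\theta:\exists\,\xi\in m\mathbb Z^q,\ 0<\|\xi\|\le T,\ \|V^T\xi\|\le R\}\big|\le C\sum_{0<\|k\|\le T/m}\Big(\frac R{m\|k\|}\Big)^{q-1}\le\frac{CR^{q-1}T}{m^q},\tag{A.1}$$
where $|\cdot|$ is surface measure.

**Lemma A.1.** *If $\rho(L_n)$ is bounded, then $\sup_u\nu_{n,u}([-1,1])\le C$. For Lipschitz $B$ supported in $[-1,1]$, uniformly in $\theta\in\Omega$ and $u\in I_n$,*
$$\nu_{n,u}(B)=f(u)\int B+O\{\rho(L_n)+h+m^{-1}\},\qquad f(u)\ge c.$$
*Likewise $\nu_{u,x}(B)=f(u)\int B+O\{\rho(L)\}$ when $\rho(L)\le1$.*

**Proof.** With $c_m=m^q/\sum_zp(z)=1+O(1/m)$,
$$\nu_{n,u}(B)=c_m\det L_n\sum_{(t,y)\in L_n-(u/h,0)}p\{(u+ht)\theta+Vy\}B(t).\tag{A.2}$$
This is a Riemann sum over Voronoi cells of radius at most $\rho(L_n)$, which gives the first claim.

The summand is Lipschitz away from the boundary of the cube. By (A1), for $u'$ near $[a_0,b_0]$, the hyperplane $\{z^T\theta=u'\}$ either meets a given face at an angle bounded below or stays a fixed distance from it. So the $y$ for which $u'\theta+Vy$ is within $\delta$ of the boundary have volume $O(\delta)$. Replacing the sum by an integral therefore costs $O\{\rho(L_n)\}$, and replacing $u+ht$ by $u$ costs $O(h)$. The same argument treats $\nu_{u,x}$.

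Finally, the hyperplane at level $u$ contains $z_u=u\,\mathrm{sign}(\theta)/\|\theta\|_1$. This point is at distance at least $c$ from the boundary, so $f(u)\ge c$. ∎

**Lemma A.2.** *Suppose $\sup_u\nu_{n,u}([-1,1])\le C$. Let $\zeta_i(\cdot)$ be independent, with*
$$|\zeta_i(u)|\le A_i1\{\min_j|U_{ij}-u|\le3h\},\qquad|\zeta_i(u)-\zeta_i(v)|\le A_i|u-v|/h,$$
*where $A_i=C(1+\sum_j\varepsilon_{ij}^2)$. Then, uniformly on $I_n$,*
$$(nh)^{-1}\sum_i\{\zeta_i(u)-\mathrm E\zeta_i(u)\}=O_p(\tau_n),\qquad\tau_n=n^{1/10}(nh)^{-1/2}.$$

**Proof.** We have $\mathrm E|\zeta_i(u)|^k\le C_kh$. By Rosenthal's inequality, the centred sum has 30th moment $O\{(nh)^{15}\}$. Apply Markov's inequality at $n^2$ equally spaced points, and use the Lipschitz bound between them. ∎

**Lemma A.3.** *Let $g=g_n$ be a curve of length $\ell\to\infty$ on the unit sphere of a Hilbert space, parametrized by arc length. Suppose that, with constants independent of $n$:*

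- *$g'$ is Lipschitz, and $g(s)\perp g(s')$ for $|s-s'|\ge C$;*
- *$\|g(s)-g(s')\|\ge c\min(|s-s'|,1)$ and $\|g(s)+g(s')\|\ge c$.*

*Let $W$ be the centred Gaussian process with covariance $\langle g(s),g(s')\rangle$. If $\ell e^{-x^2/2}/\pi\to y\in(0,\infty)$, then $P(\sup|W|\le x)\to e^{-y}$.*

**Proof.** Fix a small $\delta$. On an arc of length $a\le\delta$, the angle between $g(s)$ and $g(s')$ lies between $(1-C\delta)|s-s'|$ and $|s-s'|$. Compare $W$, by Slepian's inequality, with the process $\eta_1\cos s+\eta_2\sin s$, where $\eta_1,\eta_2$ are independent standard normal. In polar coordinates this gives
$$\frac{(1-C\delta)a}{2\pi}e^{-x^2/2}\le P\Big(\sup_{\rm arc}W>x\Big)\le\frac a{2\pi}e^{-x^2/2}+2P(\eta_1>x).$$

Divide the curve into arcs of lengths $\delta$ and $\delta^2$ alternately. The probability that $|W|$ exceeds $x$ on a short arc or on the final incomplete arc is $O(\delta)+o(1)$.

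Let $E_{k,\pm}$ be the event that $\pm W$ exceeds $x$ on the $k$th long arc. These probabilities sum to $y\{1+O(\delta)\}+o(1)$, and each event has a bounded number of neighbours. If two distinct events occur, some sum $\pm W(s)\pm W(s')$ over the corresponding arcs exceeds $2x$. By the separation assumptions, these sums have variance at most $4-c(\delta)$. Their supremum has bounded mean, since $\mathrm E|W'|\le1$. Borell's inequality bounds the joint probability by $o(e^{-x^2/2})$. Apply (F4) and let $\delta\to0$. ∎

### A.2. Proofs of propositions and theorems

**Proof of Proposition 3.1.** In both cases $\rho(L_n)$ is bounded. Hence $m^qh\ge c$, so $m\ge n^c$, and Lemma A.1 gives the mass bound. In case (a), the remaining claims follow from Lemma A.1 and the continuity of $S$.

In case (b), write $L_n=H_n\mathbb Z^q$ with $H_n\to H$. For $v\in\mathbb R^q/\mathbb Z^q$, let $\nu^n_{u,v}$ be the right side of (A.2) with the sum taken over $H_n(\mathbb Z^q+v)$. Then $\nu_{n,u}=\nu^n_{u,v_n(u)}$, where $v_n(u)=-(u/h)H_n^{-1}e_1$ and $e_1$ is the first basis vector.

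Let $(u_n,v_n)\to(u,v)$. The sum has boundedly many nonzero terms and $p$ is lower semicontinuous. So $\liminf\nu^n_{u_n,v_n}(B)\ge\nu_{u,Hv}(B)$ for continuous $B\ge0$ supported in $[-1,1]$. Compactness and regularity now give $\Gamma_0(\nu_{n,u})\ge cI$ on $I_n$.

For almost every $(u,v)$, no term lies on the boundary of the cube. At such points $\nu^n_{u_n,v_n}(B)\to\nu_{u,Hv}(B)$ for every continuous $B$ supported in $[-1,1]$.

For $k\in\mathbb Z^q\setminus\{0\}$, the number $k^TH_n^{-1}e_1$ converges to the first coordinate of a nonzero vector of $L^*$. This limit is nonzero by irrationality. By the Riemann–Lebesgue lemma and Weyl's criterion, for $u$ uniform on $[a_0,b_0]$,
$$(u,v_n(u))\text{ converges in law to the uniform distribution on }[a_0,b_0]\times\mathbb R^q/\mathbb Z^q.\tag{A.3}$$
The extended continuous mapping theorem gives convergence in law of $S(\nu_{n,u})$ to $S(\nu_{u,x})$, and likewise for $r_u$. The speeds are bounded by (3.1), so their means converge. ∎

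The same semicontinuity argument shows that regular pairs form an open set. On that set, almost everywhere convergence shows that $\kappa$ is continuous, and that the measure of $\{r_u(\nu_{u,x})>1\}$ is lower semicontinuous.

**Proof of Proposition 3.2.** First, $\rho_1=\rho\{L(\theta,h_1)\}\to0$. This is clear if $\rho(L_n)\to0$. In the other case, suppose it fails. By (F1) and $h_1/h\to\infty$, a subsequence of the $L_n^*$ has nonzero vectors $(t_n,y_n)$ with $t_n\to0$ and $y_n$ bounded. A limit point is a nonzero vector $(0,y)\in L^*$, contradicting irrationality.

Rounding by the Voronoi cells of $L(\theta,h_1)$ gives a map $x\mapsto[x]\in m^{-1}\mathbb Z^q$. Its fibres have volume $m^{-q}$, and
$$\|x-[x]\|\le2\rho_1,\qquad|(x-[x])^T\theta|\le\rho_1h_1.\tag{A.4}$$

*Step 1.* Let $d$ be the difference between a candidate regression function and the true one. Subject $i$ contributes $\sum_j\{d^2-2\varepsilon_{ij}d\}(\mathbf X_{ij},\mathbf Z_{ij})$ to the excess sum of squares. This is Lipschitz in $d$ for the supremum norm, with constant $C\sum_j(1+|\varepsilon_{ij}|)$. The candidates have log covering number $O(1/t)$ at radius $t$. By symmetrization and Dudley's bound, the centred criterion is uniformly $O_p(\sqrt n)$. Hence the fitted $d$ has $\|d\|_{L^2}=O_p(n^{-1/4})$.

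The conditional variance assumption gives $\|\tilde\beta-\beta\|\le C\|d\|_{L^2}$. So $D(z)=\tilde\phi(z^T\tilde\theta)-\phi(z^T\theta)$ also has $\|D\|_{L^2}=O_p(n^{-1/4})$.

Choose $u_0\in(a_0,b_0)$ with $\phi'(u_0)\ne0$, and a small fixed $r$. Since $\theta,\tilde\theta\in\Omega$, there is a unit vector $v\perp\tilde\theta$ with $v^T\theta\ge c\|\tilde\theta-\theta\|$. For $\|x-z_{u_0}\|\le r$, the first term of $D$ takes the same value at $x$ and $x+rv$. Thus $|D(x+rv)-D(x)|\ge c\|\tilde\theta-\theta\|$. By (A.4), rounding changes $D$ by at most $C\rho_1(h_1+\|\tilde\theta-\theta\|)$. For large $n$,
$$|D([x+rv])|+|D([x])|\ge c\|\tilde\theta-\theta\|-C\rho_1h_1.$$
Integrating over $x$ gives $\|\tilde\theta-\theta\|\le C\|D\|_{L^2}+C\rho_1h_1=o_p(h_1)$.

*Step 2.* Condition on the first half of the sample, with $\|\tilde\theta-\theta\|\le h_1$. Write $\tilde V=V(\tilde\theta)$. In slab $l$ use the equivalent bounded regressors $(\psi(\mathbf Z),\mathbf X)$, where
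$$\psi(z)=(1,\ (z^T\tilde\theta-u_l)/h_1,\ \tilde V^Tz).$$
By (A.4), $|(x-[x])^T\tilde\theta|\le3\rho_1h_1$, so the slab has probability at most $Ch_1$.

Take a cylinder with axis $\tilde\theta$, half-height $h_1/2$ and small fixed radius, centred at $u_l\,\mathrm{sign}(\tilde\theta)/\|\tilde\theta\|_1$. Its points round into the slab and the cube, with $\psi([x])=\psi(x)+o(1)$. Integration over it gives $\mathrm E\{\psi\psi^T1_{\rm slab}\}\ge ch_1I$. Since $\mathbf X$ is bounded and $\mathrm{Var}(\mathbf X\mid\mathbf Z)\ge cI$, the same bound holds for $(\psi,\mathbf X)$.

Each entry of the sample Gram matrix has variance $O(nh_1)$. Apply Chebyshev's inequality and a union bound over the slabs. With probability $1-O\{(nh_1^2)^{-1}\}$, all Gram matrices have eigenvalues of order $nh_1$. We now also condition on the covariates, within this event.

In slab $l$, $\phi(\mathbf Z^T\theta)=\phi(u_l)+\phi'(u_l)(\mathbf Z^T\theta-u_l)+O(h_1^2)$. The coefficient error $d_l=(d_{l0},d_{l1},d_{l2},d_{l3})$ is therefore $O(h_1^2)$ plus a linear form in the errors of that slab, with weights $O\{(nh_1)^{-1}\}$. The slabs are disjoint. Hence, for bounded nonrandom $a_l$,
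$$\operatorname{av}(a_ld_l)=O_p(h_1^2+n^{-1/2})=O_p(h_1^2),\qquad\operatorname{av}\|d_l\|^2=O_p\{h_1^4+(nh_1)^{-1}\}.$$
Taking $a_l=1$ settles $\hat\beta$. For $\hat\theta$, we have
$$\hat\gamma_l=\phi'(u_l)\theta+d_{l1}\tilde\theta/h_1+\tilde Vd_{l2},\qquad\hat\gamma_l^T\tilde\theta=\phi'(u_l)\theta^T\tilde\theta+d_{l1}/h_1.$$
Since $\|V^T\tilde\theta\|\le h_1$, we have $V^T\hat\gamma_l=Jd_l$ for a bounded matrix $J$ not depending on $l$. Using $nh_1^4\to\infty$,
$$V^TG=\theta^T\tilde\theta\,J\operatorname{av}\{\phi'(u_l)d_l\}+O(\operatorname{av}\|d_l\|^2/h_1)=O_p(h_1^2).$$
Also $\operatorname{av}\|d_l\|^2/h_1^2=o_p(1)$, so $\theta^TG=\operatorname{av}\phi'(u_l)^2+o_p(1)$. This has a positive limit by (A1), and $\|\hat\theta-\theta\|=O_p(h_1^2)$ follows. ∎

**Proof of Proposition 3.3.** Put $\delta_n=(nh\log n)^{-1/2}$ and $\epsilon_n=n^{-7/40}$. Assumption (A5) gives
$$h_1^2/h+\tau_n=O(\epsilon_n),\qquad\epsilon_n\tau_n+h_1^4/h^2+h_1^2=o(\delta_n).\tag{A.5}$$
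Define $T(B,\zeta;\vartheta)=(N_Th)^{-1}\sum_{i,j}B\{(\mathbf Z_{ij}^T\vartheta-u)/h\}\zeta_{ij}$. All bounds below are uniform in $u\in I_n$. Lemma A.2, applied to a Lipschitz majorant, gives
$$(nh)^{-1}\sum_{i,j}1\{|U_{ij}-u|\le2h\}(1+\varepsilon_{ij}^2)=O_p(1).\tag{A.6}$$
For Lipschitz $B$ supported in $[-1,1]$, Lemma A.2 and (A.6) give
$$T(B,1;\hat\theta)=\nu_{n,u}(B)+O_p(\epsilon_n).\tag{A.7}$$
For $B=K$ or $tK$, the derivative $B'$ is Lipschitz, so
$$T(B,\varepsilon;\hat\theta)-T(B,\varepsilon;\theta)=h^{-1}(\hat\theta-\theta)^TT(B',\mathbf Z\varepsilon;\theta)+O_p(h_1^4/h^2).$$
Both $T(B,\varepsilon;\theta)$ and $T(B',\mathbf Z\varepsilon;\theta)$ are $O_p(\tau_n)$ by Lemma A.2. The difference is therefore $o_p(\delta_n)$.

On the kernel window,
$$Y_{ij}-\mathbf X_{ij}^T\hat\beta-\phi(u)-\phi'(u)(\hat U_{ij}-u)=\varepsilon_{ij}+O_p(h_1^2).$$
Local linear fitting reproduces linear functions. By (A.7), its Gram matrix is $\Gamma_0(\nu_{n,u})+O_p(\epsilon_n)$. With (A.5) this proves the first expansion on $I_n$.

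It follows that $\hat\varepsilon_{ij}=\varepsilon_{ij}+O_p(\epsilon_n)$ uniformly over $\hat U_{ij}\in I_n$. Also
$$N_Th\,w_{ij}(u)=K_u^*\{(U_{ij}-u)/h\}+O_p(\epsilon_n)1\{|U_{ij}-u|\le2h\}.$$
The triangle inequality in $\ell^2$ and (A.6) give, for $u\in[a_0,b_0]$,
$$(N_Th)^{1/2}\hat\sigma(u)=\Big[(N_Th)^{-1}\sum_i\Big\{\sum_jK_u^*\Big(\frac{U_{ij}-u}h\Big)\varepsilon_{ij}\Big\}^2\Big]^{1/2}+O_p(\epsilon_n).$$
By Lemma A.2, the bracket is within $O_p(\tau_n)$ of its mean. For $j\ne j'$, (A4), (3.1) and $\theta_1\ge c$ give
$$P(|U_{ij}-u|\le h,\ |U_{ij'}-v|\le h)\le Ch(h+m^{-1}).\tag{A.8}$$
So the mean is $\bar\sigma^2\nu_{n,u}(K_u^{*2})+O(n^{-c})$. Using $K$ in place of $K_u^*$ treats $\hat C_n$.

Finally, $\hat\ell$ is $\ell_n$ with $\nu_{n,u}$ replaced by its empirical version. Thus (A.7) gives $h(\hat\ell-\ell_n)=o_p(1)$, and $h\ell_n\ge c$ is shown in the next proof. ∎

**Proof of Proposition 3.4.** Let $\nu=\nu_{n,0}$ and $g(s)=K_{\nu,s}/\|K_{\nu,s}\|\in L^2(\nu)$ for $s=u/h$, $u\in[a_0,b_0]$. The speed of $g$ at $s$ is $S(\nu_{n,u})$, so its length is $\ell_n$.

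The equivalent kernel satisfies
$$\int K_{\nu,s}\,d\nu=1,\qquad\int(t-s)K_{\nu,s}(t)\,\nu(dt)=0.$$
By (3.1) and the first identity, $c\le\|K_{\nu,s}\|\le C$. By (3.1) and (A3), $g'$ is bounded and Lipschitz. Also $g(s)\perp g(s')$ for $|s-s'|\ge2$.

For $|s-s'|\le2$, pair $g(s)-g(s')$ with $t-s$, and pair $g(s)+g(s')$ with $1$, on $[s-3,s+3]$. The two identities and the Cauchy–Schwarz inequality give
$$\|g(s)-g(s')\|\ge c|s-s'|,\qquad\|g(s)+g(s')\|\ge c.$$
The speed thus lies between $c$ and $C$, so $\ell_n\asymp1/h$. After reparametrization by arc length, Lemma A.3 applies.

Put
$$\Xi_n(u)=(N_Th)^{1/2}R_n(u)\big/\{\bar\sigma\,\nu_{n,u}(K_u^{*2})^{1/2}\}.$$
By (A.8), its covariance is $\langle g(u/h),g(v/h)\rangle+O(n^{-c})$. Its subjectwise summands satisfy (F3) with $B_n=Ch^{-1/2}$. So, over any nonrandom set of $O(n^2)$ points, the maxima of $|\Xi_n|$ and $|W|$ have asymptotically the same distribution function.

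Use a grid of spacing $n^{-2}$ in $u$. The Lipschitz constant of $\Xi_n$ is $O_p(n)$, and $\int W'(s)^2ds=O_p(1/h)$. Both discretization errors are therefore $O_p(n^{-c})$. Finally, Proposition 3.3 gives
$$M_n=\{1+O_p(n^{-c})\}\sup|\Xi_n|+o_p\{(\log n)^{-1/2}\},$$
and Lemma A.3 completes the proof. ∎

**Proof of Proposition 3.5.** Take $\xi^T\theta=\lambda$ and put $e=\xi-\lambda\theta$. Then $\lambda\ge m-r_0$. For each design point $z$, $\xi^Tz$ is an integer and $|e^Tz|\le1/8$. This proves the first claim of (i).

Let $\psi_0$ be smooth and 1-periodic, vanishing on $[-1/8,1/8]$, with $\psi_0(1/2)=1$. For small $c$, the links $\phi$ and $\phi(u)+c\lambda^{-2}\psi_0(\lambda u)$ are within $C^2$ distance one and give the same law. An honest band contains both with probability at least $1-2\alpha$. They differ by $c\lambda^{-2}$ at some point of $[a_0,b_0]$.

For (ii), let $\psi_1$ be smooth and 1-periodic, with $\psi_1(x)=x$ on $[-1/4,1/4]$. Put $t=c/\lambda$ and $v=\lambda\theta-te=\xi-(1+t)e$. On the design, $\psi_1(v^Tz)=-(1+t)e^Tz$. Hence $z^T\theta=\chi(z^T\theta')$, where $\theta'=v/\|v\|$ and
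$$\chi(u)=\lambda^{-1}\Big\{\|v\|u-\frac t{1+t}\psi_1(\|v\|u)\Big\}.$$
The $C^2$ distance from $\chi$ to the identity is $O(c)$. So $(\theta',\phi\circ\chi)$ is as required, with $\|\theta'-\theta\|\asymp t\|e\|/\lambda$.

Part (iii) follows from Minkowski's theorem, applied to the cylinder $\{|\xi^T\theta|\le Cm^q,\ \|V^T\xi\|\le r_0\}$, and from (A.1). ∎

**Proof of Theorem 2.1 and Corollary 2.1.** Propositions 3.1 and 3.2 verify the conditions of Proposition 3.3. That proposition also applies with $\hat\Theta=\Theta$, which gives the oracle statement. Next,
$$\tfrac12(b_h+z/a_h)^2-\log(\ell_n/2\pi)\to z-\log\kappa,$$
so the limit law follows from Proposition 3.4. The corollary follows from the same proposition and $\hat\ell/\ell_n\to1$. ∎

**Proof of Theorem 2.2.** We have $h_f/h\to\infty$. So $\rho_f=\rho\{L(\theta,h_f)\}$ is at most $\rho(L_n)$, and it tends to zero in case (b) as in the proof of Proposition 3.2. Lemma A.1 and the argument for (A.7), at bandwidth $h_f$, give $\hat f=f+O_p(\rho_f+n^{-c})$. By Proposition 3.3, uniformly in $u$,
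$$N_Th\,\hat\sigma^2(u)/\hat C_n(u)=r_u(\nu_{n,u})+O_p(\rho_f+n^{-c}).$$
If $\rho(L_n)=O(n^{-c})$, Lemma A.1 makes this ratio $1+o_p(1/\log n)$, and Theorem 2.1 applies.

In the second case, the proof of Proposition 3.1 yields $\epsilon>0$ such that $\{u:r_u(\nu_{n,u})>1+\epsilon\}$ has measure at least $\epsilon$ for large $n$. This set contains at least $\epsilon/(4h)$ points that are $2h$ apart. Coverage forces $|\Xi_n|\le\{1+o_p(1)\}(1+\epsilon)^{-1/2}a_h$ at all of them. The corresponding values of $W$ are independent standard normal, so by (F3) this event has probability tending to zero. ∎

**Proof of Theorem 2.3.** Let $m^qh\to\infty$. By (A.1), $L_n^*$ has a nonzero vector of length at most $R$ only on a set of directions of measure $CR^q/(m^qh)$. Let $R\to\infty$ slowly. By (F1) and Theorem 2.1(a), which allows any sequence of directions, $c_n\to1-\alpha$ uniformly off this set.

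Let $m^qh\to0$. Parts (i) and (iii) of Proposition 3.5, applied to $\hat\theta$, give gaps of length $cm^{-q}\gg h$ between the $\hat U_{ij}$ inside $[a_0,b_0]$. Hence $c_n=0$ eventually.

Now let $m^qh\to A\in(0,\infty)$. By (F2) and duality, $(\theta,L_n)$ converges in law to $\Pi\otimes\mu_A$. By Skorokhod's theorem we may assume that the convergence is almost sure. By Siegel's formula, almost surely neither $L$ nor $L^*$ has a nonzero vector with first coordinate zero.

Let $\mathcal W_u=\{(t,y):|t|<1,\ u\theta+Vy\in(-1,1)^q\}$, an open convex set. Let $\Delta(\theta,L)$ be the supremum of those $s$ for which some translate of some $s\mathcal W_u$, $u\in[a_0,b_0]$, contains at most one point of $L$.

If $\Delta<1$, the pair is regular, and Theorem 2.1(b) gives $c_n\to(1-\alpha)^\kappa$.

If $\Delta>1$, the pair is not regular. For some $u$, a translate of a neighbourhood of the closure of $\mathcal W_u$ contains at most one point of $L$. This persists under small changes of $u$, the translation, $\theta$ and $L$. By (A.3), which needs only irrationality, for large $n$ some $u_n\in[a_0,b_0]$ has at most one design point whose index is within $(1+c)h$ of $u_n$. Proposition 3.2 gives $\hat\theta-\theta=o_p(h)$. So the fit at $u_n$ is undefined with probability tending to one, and $c_n\to0$.

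Since $\Delta(\theta,sL)=s\Delta(\theta,L)$, the event $\Delta=1$ has positive probability for at most countably many $A$. This proves the convergence in (ii).

By Lemma A.1 and (F1), a nonregular pair has a nonzero dual vector of length at most $C$. This has probability at most $C/A$ by Siegel's formula. On the other hand, $\Delta>1$ near the lattice $10\mathbb Z\times(\epsilon\mathbb Z)^{q-1}$ with $10\epsilon^{q-1}=1/A$. So $\Delta>1$ has positive probability for every $A$. Passing to a subsequence along which $m^qh$ has a finite limit proves necessity in (i). ∎

**Proof of Theorem 2.4.** For (i), choose $\iota(\theta)<\iota<\iota^*$. Suppose $\xi=mk$ gives a nonzero vector of $L_n^*$ of length at most $n^\epsilon$. Then
$$\|k\|\le\frac{2n^\epsilon}{mh},\qquad c\|k\|^{-\iota}\le\frac{n^\epsilon}m.$$
Together these give $\gamma\le\epsilon(1+\iota)+\iota(1/5-\gamma)+o(1)$. This fails for small $\epsilon$, because $\iota^*(1/5-\gamma)=\gamma$. Hence $\rho(L_n)=O(n^{-\epsilon})$ by (F1). Theorems 2.1 and 2.2 give the coverage, and Proposition 3.3 gives the width.

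For (ii), suppose first that $\theta$ is proportional to an integer vector $k$. Apply Proposition 3.5(i) to $\xi=mk$, for which $\lambda=O(n^\gamma)$.

Otherwise choose $\iota^*<\iota<\iota(\theta)$ and vectors $k_j$ with $d_j=\mathrm{dist}(k_j,\mathbb R\theta)=o(\|k_j\|^{-\iota})$. Choose $n_j$ so that $m=\lfloor r_0/d_j\rfloor$. This is possible because $\lceil n^\gamma\rceil$ takes every large integer value. Then $\xi=mk_j$ has $\|V^T\xi\|\le r_0$ and $\lambda\le Cm^{1+1/\iota}$. Since $\gamma(1+1/\iota)<1/5$, Proposition 3.5(i) finishes the proof. ∎

**Proof of Proposition 5.1.** The listed properties are open, by the remark after the proof of Proposition 3.1. It therefore suffices to exhibit one lattice for each event. For the first, take $L=A^{-1/q}\mathbb Z^q$ and use Lemma A.1.

For the second, take $L=d\mathbb Z\times(\epsilon\mathbb Z)^{q-1}$, where $d=1-\delta$ with $\delta$ small, and $d\epsilon^{q-1}=1/A$. By the Riemann sum bound of Lemma A.1,
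$$\nu_{u,x}=\{f(u)+O(\epsilon)\}\,d\sum_k\delta_{x_1+kd}.$$
So the pair is regular for large $A$, and $\kappa S_0d$ is the length of the normalized weight curve over one period of the design $d\mathbb Z$.

For $s\in[\delta,d-\delta]$ the window contains only the points $0$ and $d$. The weights are $(1-s/d,\,s/d)$, and they trace an arc of length $\pi/2+O(\delta)$.

For $|s|<\delta$ the window contains $-d,0,d$. Their kernel values satisfy $k_0\asymp1$, $k_\pm\asymp(\delta\pm s)^2$ and $k_\pm'=O(\delta)$. The weighted least squares line is the average of the three two-point interpolants, with coefficients proportional to $k_0k_+$, $k_0k_-$ and $4k_+k_-$. The first two normalized coefficients have derivatives $O(1/\delta)$, and their weight vectors are within $O(\delta)$ of $(0,1,0)$. The third has derivative $O(\delta)$. Hence the speed is $O(1)$, and this stretch has length $O(\delta)$.

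Since $S_0=\sqrt3$, we obtain $\kappa=\pi/(2\sqrt3)+O(\delta)$, which is below $0.91$ for small $\delta$. At $x_1=0$ the design is symmetric, so $K_\nu=K/\nu(K)$ and
$$r_u(\nu_{u,x})=\{1+O(\epsilon)\}\Big\{d\sum_kK(kd)\Big\}^{-2}=(16/15)^2+O(\delta+\epsilon)>1.$$
The inequality persists for $x_1$ near zero. ∎
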